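\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Distributed Neighbor Selection with Square-Root Settling Time in Undirected Multi-agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a consensus network can improve the asymptotic convergence rate by ignoring some of their neighbors. This paper asks how far they can shorten the time needed to reach a fixed error tolerance. We consider connected undirected networks of $n$ agents, with time scaled so that every nonzero weight is at least one. For networks with an external input, a distributed selection rule turns a settling time $T$ into $O(\sqrt{T\log n})$, independently of the degrees and including the time spent on the selection. This order is optimal in the worst case. On every such network, the rule is also within a constant factor of the best preassigned time-varying selection. For unit input weights, it retains the reachability and rate guarantees of the eigenvector rule of Shao, Pan, Mesbahi, Xi and Li. We show that the latter rule can increase the settling time by a factor of order $n$. For networks without an input, we obtain the bound $O(\sqrt{T\log n}+\log n)$, with agreement on the initial state of an arbitrary designated agent.
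\end{abstract}

\section{Introduction}

In a consensus network, every agent moves its state toward the states of its neighbors, and the interaction graph determines how quickly the group agrees \cite{olfati,mesbahi}. An inexpensive way to modify this graph is \emph{neighbor selection}: each agent stops following some of its neighbors, while no link is added and no gain is raised.

\subsection{Motivation}

Shao, Pan, Mesbahi, Xi and Li \cite{shao} proposed selecting neighbors by comparing entries of a Laplacian eigenvector. The outcome is called the following the slower neighbor (FSN) network. For networks with leaders, they proved that every agent remains reachable from the input and that the convergence rate does not decrease \cite[Theorems 1 and 2]{shao}. Pan et al.\ \cite{pan} extended both statements to weighted directed networks. For leaderless networks, \cite{shao} establishes a rate enhancement only for a class of trees, and its rule removes nothing from a graph without cut nodes.

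These rate guarantees concern a single eigenvalue. Reduced networks are directed, and directed networks with optimal eigenvalues can have long transients \cite{nishikawa}. In fact, in an unweighted network with leaders, \emph{every} acyclic selection that preserves reachability has rate exactly one, however long its paths are. We therefore measure performance by the settling time, and ask how much of it neighbor selection can remove.

\subsection{Contribution}

Consider a connected undirected network of $n$ agents whose nonzero weights are at least one. Let $T$ be its settling time for a fixed tolerance.

First, for networks with leaders, we prove that an acyclic selection settles in time $O(\sqrt{T\log n})$. The underlying estimate holds agent by agent: an integrated error $h_i$ is reduced to at most
\[
\min\big\{h_i,\ \sqrt{h_i(1+\ln n)}\big\},
\]
and the coefficient one of the square root is sharp. For unit input weights, this selection also has the properties in \cite[Theorems 1 and 2]{shao}. A new rule is necessary, because the FSN network can settle a factor of order $n$ more slowly than the original network. Second, the agents can compute the selection while they use it, exchanging one extra scalar, with no loss in the settling time bounds. Third, for leaderless networks of arbitrary topology, the same rule with any designated root settles in time $O(\sqrt{T\log n}+\log n)$. It strictly improves the rate whenever the algebraic connectivity is below one. In both settings we give matching worst-case lower bounds, which also cover time-varying and fractional selections.

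The equation that defines our selection is known. It is the graph $1$-eikonal equation studied by Calder and Ettehad \cite{calder}, and a form of the optimality condition for transit strategies of Spiess and Florian \cite{spiess}. Choosing links by comparing hitting times is also familiar from PageRank optimization \cite{kerchove,csaji}. Our contribution is the quantitative comparison with the original network, together with the analysis of the online rule. The closest estimates that we know are the Varopoulos--Carne bound \cite{varopoulos,carne} and Vir\'ag's flow-based bounds on hitting times \cite{virag}. They compare diffusion with hop distance and depend on degrees or weights. Selection by hop distance does not achieve our bound (Remark~\ref{rem:hop}). The leaderless argument adapts the entropy method of Nash \cite{nash}, used on graphs by Barlow \cite{barlow}. Other ways of steering random walks are studied in \cite{choices,bukh}.

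\subsection{Organization}

The model and performance measures are set up in \S\ref{sec:prelim}, and \S\ref{sec:scenario} exhibits a slow FSN network. Networks with and without leaders are treated in \S\ref{sec:SAN} and \S\ref{sec:FAN}. Signed networks are covered in \S\ref{sec:signed}, and \S\ref{sec:end} discusses limitations. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Write $s_+=\max\{s,0\}$, and let $\one$ be the all-ones vector. Vector inequalities are entrywise. For a vector $f$, put $f_{\max}=\max_i f_i$ and $\osc(f)=\max_i f_i-\min_i f_i$. Eigenvalues $\lambda_1,\lambda_2,\ldots$ are ordered by increasing real part.

The agents $\V=\{1,\ldots,n\}$, $n\ge2$, form a connected graph with symmetric weights $w_{ij}\ge0$ and Laplacian $L$. An additional node $0$ holds a constant input $x_0=u$. Agent $i$ is a \emph{leader} if its input weight $w_{i0}\ge0$ is positive. The protocol is
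\begin{equation}\label{eq:protocol}
\dot x_i=-\sum_{j=0}^n w_{ij}(x_i-x_j),\qquad i\in\V .
\end{equation}
Following \cite{shao}, we speak of a semi-autonomous network (SAN) if there is a leader, and of a fully autonomous network (FAN) otherwise. Throughout the paper,
\begin{equation}\label{eq:unit}
\text{every nonzero weight $w_{ij}$, $0\le j\le n$, is at least $1$.}
\end{equation}
This can always be arranged by a choice of time unit. We say that a SAN has \emph{unit input weights} if all $w_{i0}\in\{0,1\}$, as in \cite{shao}.

The error $\xi=x-u\one$ obeys $\dot\xi=-L_B\xi$, where $L_B=L+\diag(w_{i0})$ is positive definite in a SAN. The convergence rate is $\lambda_1(L_B)$ for a SAN and $\lambda_2(L)$ for a FAN. With vector states or several constant inputs, each coordinate of the deviation from equilibrium obeys the same equation. Our statements on fixed networks therefore cover those cases too.

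A \emph{schedule} is a family of measurable functions $\tilde w_{ij}(t)\in[0,w_{ij}]$, not necessarily symmetric, that replace the weights in \eqref{eq:protocol} and do not depend on the initial state. A \emph{selection} is a constant schedule with $\tilde w_{ij}\in\{0,w_{ij}\}$. Agent $i$ \emph{follows} $j$ if $\tilde w_{ij}>0$, and is \emph{reachable} from $j$ if a chain of such relations leads from $i$ to $j$. A schedule defines a matrix $\tilde L_B(t)$ and a transition matrix $\Phi(t,s)$ of $\dot\xi=-\tilde L_B(t)\xi$. For $t\ge s$, the matrix $\Phi(t,s)$ is nonnegative with row sums at most one. In a FAN it is stochastic, and we drop the subscript $B$.

\begin{defn}
Let $\eps\in(0,1)$. For a schedule on a SAN, the \emph{error profile}, the vector of \emph{lags}, and the \emph{settling time} are
\[
\tilde q(t)=\Phi(t,0)\one,\qquad \tilde h=\int_0^\infty\tilde q(t)\,dt,\qquad
\tilde T(\eps)=\inf\{t:\tilde q(t)\le\eps\one\}.
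\]
For a FAN, $\tilde T(\eps)$ is the first time at which $\osc(\Phi(t,0)f)\le\eps\osc(f)$ for all $f$. The symbols $q,h,T$ refer to the original network.
\end{defn}

Thus $\tilde q_i(t)$ is the largest possible value of $|\xi_i(t)|$ when $\|\xi(0)\|_\infty\le1$. We will use the following standard comparison facts.

\begin{lem}\label{lem:comp}
Fix a schedule and a vector $f\ge0$.
\begin{enumerate}
\item[(i)] If $y$ is locally absolutely continuous and $\dot y+\tilde L_By\ge0$ almost everywhere, then $y(t)\ge\Phi(t,0)y(0)$.
\item[(ii)] If $\tilde L_B(s)f\le\one$ for all $s$, then $f\le\Phi(t,0)f+t\one$. In a SAN, this gives $(1-\eps)f_{\max}\le\tilde T(\eps)$.
\item[(iii)] For a constant schedule on a SAN, $\tilde L_Bf\ge\one$ implies $\tilde h\le f$, and $\tilde L_Bf\le\one$ implies $f\le\tilde h$.
\item[(iv)] For a constant schedule on a SAN with finite lags, $\tilde h=\tilde L_B^{-1}\one$, $\tilde q(t)\le\tilde h/t$, and
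\begin{equation}\label{eq:lagtime}
(1-\eps)\tilde h_{\max}\le\tilde T(\eps)\le\tilde h_{\max}/\eps .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof} See the Appendix. \end{proof}

\section{A Motivational Scenario}\label{sec:scenario}

Let $v>0$ be the eigenvector of a SAN associated with $\lambda_1(L_B)$. In the FSN network, the leaders keep their input, and agent $i$ keeps a neighbor $j$ exactly when $v_j<v_i$.

For $N\ge3$, consider the path $1,2,\ldots,2N$ with leaders $4,6,\ldots,2N$ and unit input weights. Give weight $N$ to the edges $\{2k,2k+1\}$ with $2\le k\le N-1$, and weight one to all other edges.

\begin{prop}\label{prop:slow}
This SAN has $h_{\max}\le11$, whereas its FSN network has an agent with lag greater than $n/4$. There are also SANs of arbitrarily large size, with all nonzero weights equal to one, for which $h_{\max}\le11$ and the FSN network has a lag greater than $\sqrt{n/8}$.
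\end{prop}
\begin{proof} See the Appendix. \end{proof}

On this path, the FSN rule raises the rate from at most $1/3$ to $1$. By \eqref{eq:lagtime}, it also raises $T(1/2)$ from at most $22$ to more than $n/8$. The reason is that $v$ is concentrated on the three followers at one end. Elsewhere it records the distance from those agents rather than the proximity of the input. This suggests comparing agents by how far they lag behind the input.

\section{Semi-Autonomous Networks}\label{sec:SAN}

We first define the reduced network and check reachability. We then bound its settling time and give a distributed implementation. The arguments in this section need only the graph on $\V\cup\{0\}$ to be connected, and they also hold for $n=1$.

\subsection{Reachability Analysis}

For $f\in\mathbb R^n$, set $f_0=0$ and define
\[
[\A f]_i=\sum_{j=0}^n w_{ij}(f_i-f_j)_+,\qquad i\in\V .
\]
Every schedule satisfies
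\begin{equation}\label{eq:dom}
\tilde L_B(t)f\le\A f .
\end{equation}
Equality holds when each agent follows, at full weight, exactly the neighbors with smaller $f$.

\begin{lem}[{\cite[Theorem 2.12, $p=1$]{calder}}]\label{lem:exist}
If the graph on $\V\cup\{0\}$ is connected, then $\A g=\one$ has a unique solution $g\in\mathbb R^n$, and this solution is positive.
\end{lem}

\begin{defn}[\textbf{FLN network of SANs}]
The \emph{following the leading neighbor} (FLN) network is the selection with $\bar w_{ij}=w_{ij}$ if $g_j<g_i$, and $\bar w_{ij}=0$ otherwise. Quantities associated with it carry a bar.
\end{defn}

The last assertion of the next theorem is the optimality principle of \cite{spiess,csaji} in our setting.

\begin{thm}\label{thm:reach}
The FLN network is acyclic, every agent is reachable in it from the input, and $\lambda_1(\bar L_B)\ge1$. For unit input weights,
\[
\lambda_1(L_B)\le\lambda_1(\bar L_B)=1,
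\]
with equality only if all agents are leaders, and no selection has a larger rate. For all weights satisfying \eqref{eq:unit}, $\bar h=g\le\tilde h$ for every constant schedule.
\end{thm}
\begin{proof}
Since $\A g=\one$, every agent follows some node, and each node that it follows has a smaller value of $g$. Every maximal chain therefore ends at node $0$. Ordering the agents by $g$ makes $\bar L_B$ triangular, and its diagonal entries are at least one by \eqref{eq:unit}.

For unit input weights, the Rayleigh quotient of $\one$ bounds $\lambda_1(L_B)$ by the fraction of agents that are leaders. Moreover, every selection has $\tilde L_B\one\le\one$. Lemma~\ref{lem:comp}(i) with $y=-e^{-t}\one$ then gives $\tilde q(t)\ge e^{-t}\one$, so its rate is at most one.

Finally, $\bar L_Bg=\A g=\one$ gives $\bar h=g$. The inequality $g\le\tilde h$ follows from \eqref{eq:dom} and Lemma~\ref{lem:comp}(iii).
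\end{proof}

Applying \eqref{eq:dom} and Lemma~\ref{lem:comp}(iii) to the FLN network also shows that
\begin{equation}\label{eq:sub}
f\ge0\ \text{ and }\ \A f\le\one\quad\Longrightarrow\quad f\le g .
\end{equation}

\begin{example}
The eight-agent network of \cite[Example 1]{shao} has leaders $4,8$ and unit edges $16$, $56$, $26$, $23$, $36$, $67$, $37$, $78$, $38$, $34$. Here
\[
g=\big(\tfrac{25}{8},\tfrac{37}{16},\tfrac32,1,\tfrac{25}{8},\tfrac{17}{8},\tfrac74,1\big)^\top .
\]
Agent $2$ follows agent $6$ in the FLN network. The FSN network has the opposite orientation on this edge.
\end{example}

\subsection{Settling Time Enhancement}

The comparison between $g$ and $h$ rests on an inequality for acyclic flows in which every agent injects one unit. It says that a particle carried by such a flow visits few agents of small throughput, on average.

\begin{lem}\label{lem:flow}
Let $\theta_{ij}\ge0$, for $i\in\V$ and $0\le j\le n$, have acyclic support and satisfy
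\[
F_i:=\sum_{j=0}^n\theta_{ij}=1+\sum_{k\in\V}\theta_{ki},\qquad i\in\V .
\]
Let $P=(\theta_{ij}/F_i)_{i,j\in\V}$. Fix $a\in\V$ and put $p_i=[(I-P)^{-1}]_{ai}$. Then $p\ge0$ and
\[
\sum_{i\in\V}\frac{p_i}{F_i}\le\ln(en).
\]
\end{lem}
\begin{proof}
By acyclicity, $P$ is nilpotent, $p\ge0$ and $p_a=1$. Put $\rho_i=p_i/F_i$ and $p_0=1$. The vector $p^\top(I-P)$ is the $a$th unit row vector, and $[(I-P)\one]_i=\theta_{i0}/F_i$. Hence
\[
\sum_{i\in\V}\theta_{ia}\rho_i=0,\qquad
\sum_{i\in\V}\theta_{ij}\rho_i=p_j\quad(0\le j\le n,\ j\ne a).
\]
The inflow $C_j=\sum_{i\in\V}\theta_{ij}$ equals $F_j-1$ for $j\in\V$. Summing the hypothesis over $\V$ gives $C_0=n$.

If $j\ne a$ and $p_j>0$, then $C_j>0$, and convexity of $s\ln s$ (with $0\ln0=0$) yields
\[
\sum_{i\in\V}\theta_{ij}\rho_i\ln\rho_i\ge p_j\ln\frac{p_j}{C_j}.
\]
For all other $j$, the left side is zero. Let $U=\{j\in\V\setminus\{a\}:p_j>0\}$. Summation over $j=0,\ldots,n$ gives
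\[
-\ln F_a+\sum_{j\in U}p_j\ln\frac{p_j}{F_j}\ \ge\ -\ln n+\sum_{j\in U}p_j\ln\frac{p_j}{F_j-1}.
\]
Since $\ln(F/(F-1))\ge1/F$ for $F>1$, it follows that $\sum_{j\in U}p_j/F_j\le\ln(n/F_a)$. Add the term $1/F_a$ and use $F_a\ge1$.
\end{proof}

The next lemma converts lags into error bounds at each time. It allows a time-dependent ranking, which we need for the distributed algorithm.

\begin{lem}\label{lem:tail}
Let $z(t)$ be continuously differentiable, with $\dot z+\A z=\one$, $\dot z\ge0$ and $0\le z\le g$. Let each agent $i$ follow, at full weight, exactly the neighbors $j$ with $z_j(t)<z_i(t)$. The $i$th entry of the resulting error profile is at most $\exp(-(\sqrt t-\sqrt{g_i})^2)$ for $t\ge g_i$.
\end{lem}
\begin{proof} See the Appendix. \end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For every connected undirected SAN satisfying \eqref{eq:unit}, the lags of the FLN network obey
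\begin{equation}\label{eq:main}
g_i\le\min\big\{h_i,\ \sqrt{h_i\ln(en)}\big\},\qquad i\in\V,
\end{equation}
and its error profile obeys
\begin{equation}\label{eq:profile}
\bar q_i(t)\le\min\big\{g_i/t,\ e^{-(\sqrt t-\sqrt{g_i})^2}\big\},\qquad t\ge g_i .
\end{equation}
Consequently, for every $\eps\in(0,1)$ and every schedule,
\begin{align}
\bar T(\eps)&\le\min\{g_{\max}/\eps,\ 2g_{\max}+2\ln(1/\eps)\},\label{eq:T1}\\
\bar T(\eps)&\le\frac1\eps\sqrt{\frac{T(\eps)\ln(en)}{1-\eps}},\qquad
\bar T(\eps)\le\frac{\tilde T(\eps)}{\eps(1-\eps)} .\label{eq:T2}
\end{align}
\end{thm}
\begin{proof}
Theorem~\ref{thm:reach} gives $g\le h$. By the same theorem, \eqref{eq:main} follows once we find a constant schedule, possibly fractional, with $\tilde h_a^2\le h_a\ln(en)$ for all $a$.

Put $\theta_{ij}=w_{ij}(h_i-h_j)_+$, where $h_0=0$. This flow has acyclic support. Since the weights between agents are symmetric and $h>0$, the equation $L_Bh=\one$ is exactly the balance condition of Lemma~\ref{lem:flow}. Take $F$, $P$ and $p$ from that lemma, and define
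\[
m_i=\max\{h_i-h_j:\ 0\le j\le n,\ w_{ij}>0\},\qquad \tilde w_{ij}=\theta_{ij}/m_i .
\]
Here $m_i>0$ because $F_i\ge1$, and $0\le\tilde w_{ij}\le w_{ij}$. This schedule has $\tilde L_B=\diag(F_i/m_i)(I-P)$, which is triangular with positive diagonal after reordering. Therefore
\[
\tilde h_a=\sum_{i\in\V}\frac{p_im_i}{F_i}.
\]
Keeping only a neighbor that attains $m_i$, and using \eqref{eq:unit}, we obtain
\[
[(I-P)h]_i=\frac1{F_i}\sum_{j=0}^n w_{ij}(h_i-h_j)_+^2\ge\frac{m_i^2}{F_i}.
\]
Multiplying by $p_i$ and summing gives $\sum_i p_im_i^2/F_i\le h_a$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:flow},
\[
\tilde h_a^2\le\Big(\sum_i\frac{p_im_i^2}{F_i}\Big)\Big(\sum_i\frac{p_i}{F_i}\Big)\le h_a\ln(en).
\]
This proves \eqref{eq:main}.

The two bounds in \eqref{eq:profile} are Lemma~\ref{lem:comp}(iv) and Lemma~\ref{lem:tail} with $z\equiv g$. They imply \eqref{eq:T1}, because $(\sqrt{g_{\max}}+\sqrt{\ln(1/\eps)})^2\le2g_{\max}+2\ln(1/\eps)$. Combining \eqref{eq:lagtime}, \eqref{eq:main} and \eqref{eq:T1} gives the first inequality in \eqref{eq:T2}. Finally, \eqref{eq:dom} and Lemma~\ref{lem:comp}(ii) show that every schedule satisfies
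\begin{equation}\label{eq:lower}
\tilde T(\eps)\ge(1-\eps)g_{\max},
\end{equation}
which gives the second inequality.
\end{proof}

For $\eps=1/2$, the FLN network thus settles within time $\sqrt{8T\ln(en)}$, and within four times the settling time of any schedule. The next result shows that the square root, the logarithm and the coefficient in \eqref{eq:main} are all needed.

\begin{thm}\label{thm:sharp}
For every $c\in(0,1)$, there are arbitrarily large SANs, with all nonzero weights equal to one, for which $g_{\max}\ge c\sqrt{h_{\max}\ln(en)}$. On these networks, every schedule satisfies
\[
\tilde T(\eps)\ge c(1-\eps)\sqrt{\eps\,T(\eps)\ln(en)} .
\]
\end{thm}
\begin{proof} See the Appendix. \end{proof}

\begin{rem}\label{rem:hop}
Following the neighbors that are fewer hops from the input does not give \eqref{eq:main}. For $N\ge2$, take a layer $A_1$ of $N^3$ leaders and layers $A_2,\ldots,A_N$ of $N^2$ followers each. Join consecutive layers completely, and use unit weights throughout. Summing rows of $L_Bh=\one$ shows that the lag $\ell_k$ on $A_k$ satisfies $\ell_1\le2$ and $0\le\ell_{k+1}-\ell_k\le1/N$. Now add a path $a_1,\ldots,a_N$, make $a_1$ a leader, and join $a_k$ to all of $A_k$. The vector $f$ equal to $2\ell_k$ on $A_k$ and to $2\ell_k+2/N^2$ at $a_k$ satisfies $L_Bf\ge\one$, so $h_{\max}\le7$. Under the hop rule, $a_k$ follows only $a_{k-1}$, and $a_N$ has lag $N\ge(n/2)^{1/3}$.
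\end{rem}

\begin{rem}
If some input weights exceed one, then $\lambda_1(L_B)>1$ is possible, and Theorem~\ref{thm:reach} no longer compares the two rates. In that case $q_i(t)\le\min\{1,\sqrt n\,e^{-t}\}$, so $h_i\le\ln(en)$ and no selection is needed. Hence, for all weights satisfying \eqref{eq:unit}, either the FLN network or the original network has both rate at least $\max\{1,\lambda_1(L_B)\}$ and lags bounded as in \eqref{eq:main}.
\end{rem}

\subsection{Neighbor Selection in SANs}

The implementation in \cite{shao} runs the original network until its slowest mode dominates. We avoid such a waiting period by giving each agent an auxiliary scalar, governed by
\begin{equation}\label{eq:z}
\dot z=\one-\A z,\qquad z(0)=0 .
\end{equation}
The right side is globally Lipschitz, so the solution exists and is unique. The variables $t-z_i$ are the response to the ramp input $t$ when each agent follows only the neighbors ahead of it, which explains the name of the rule. Related time-dependent eikonal equations on graphs appear in \cite{fadili}.

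\begin{algorithm}[h]
\caption{Online neighbor selection at agent $i$.}\label{alg}
\begin{algorithmic}[1]
\State Set $z_i(0)=0$. A leader uses $z_0\equiv0$ for its input.
\State At each time $t$, read $z_j(t)$ from the neighbors.
\State Set $\hat w_{ij}(t)=w_{ij}$ if $z_j(t)<z_i(t)$, and $\hat w_{ij}(t)=0$ otherwise.
\State Evolve $\dot z_i=1-\sum_j\hat w_{ij}(z_i-z_j)$ and $\dot x_i=-\sum_j\hat w_{ij}(x_i-x_j)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:online}
The schedule of Algorithm~\ref{alg} has error profile $\hat q=\dot z$, and $z(t)$ increases to $g$. Its lags are therefore exactly $g$. It satisfies \eqref{eq:profile}, \eqref{eq:T1} and \eqref{eq:T2}, with time counted from the start of the algorithm. Moreover, for every $t_0\ge2g_{\max}$, the fixed selection $\hat w(t_0)$ is acyclic, preserves reachability from the input, has rate at least one, and has lags at most $2g$.
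\end{thm}
\begin{proof}
If $\varphi$ is continuously differentiable, then almost everywhere the derivative of $\varphi_+$ is $\dot\varphi$ on $\{\varphi>0\}$ and zero elsewhere. The function $\dot z$ is locally Lipschitz, so differentiating \eqref{eq:z} gives $\ddot z=-\hat L_B(t)\dot z$ almost everywhere. Since $\dot z(0)=\one$, we conclude that $\dot z=\hat q\ge0$ and $z\ge0$.

By \eqref{eq:dom}, $\dot z+\bar L_Bz\le\one=\bar L_Bg$. Applying Lemma~\ref{lem:comp}(i) to $g-z$ on the FLN network gives $z\le g$. Lemma~\ref{lem:tail} now provides the exponential bound in \eqref{eq:profile}. In particular $\dot z\to0$, so the limit of $z$ solves $\A z=\one$ and equals $g$.

Next, $y=z-t\dot z$ satisfies $y(0)=0$ and $\dot y+\hat L_By=\A z\ge0$. Hence $y\ge0$, that is, $\hat q\le z/t\le g/t$. This completes \eqref{eq:profile}, and \eqref{eq:T1} and \eqref{eq:T2} follow as before.

Finally, $\hat L_B(t_0)z(t_0)=\one-\hat q(t_0)\ge\frac12\one$. Every agent thus follows some node with smaller $z(t_0)$, so the first paragraph of the proof of Theorem~\ref{thm:reach} applies. Lemma~\ref{lem:comp}(iii) bounds the lags by $2z(t_0)\le2g$.
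\end{proof}

Algorithm~\ref{alg} uses no global information. An upper bound on $g_{\max}$ is needed only if the agents wish to freeze the selection and stop exchanging $z$.

\section{Fully Autonomous Networks}\label{sec:FAN}

In a FAN, we let a designated agent $r$, the \emph{root}, take the role of the input. Theorem~\ref{thm:main} alone does not give the desired bound, because the lag behind a single agent can be far larger than the settling time of the FAN.

\subsection{Reachability Analysis}

Regard $r$ as node $0$ of a SAN on $\V\setminus\{r\}$. Let $g^r$ be the solution from Lemma~\ref{lem:exist}, extended by $g^r_r=0$. By \eqref{eq:unit},
\begin{equation}\label{eq:onesided}
\sum_{j\in\V}w_{ij}(g^r_i-g^r_j)_+\le1\ \text{ for all } i\in\V,\qquad |g^r_i-g^r_j|\le1\ \text{ if } w_{ij}>0 .
\end{equation}

\begin{defn}[\textbf{FLN network of FANs}]
The FLN network with root $r$ has $\bar w_{ij}=w_{ij}$ if $g^r_j<g^r_i$, and $\bar w_{ij}=0$ otherwise.
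\end{defn}

\begin{thm}\label{thm:fanreach}
For every root $r$, the FLN network is acyclic and reaches consensus on $x_r(0)$. It has $\lambda_2(\bar L)\ge1$, and its settling time satisfies \eqref{eq:T1} with $g=g^r$.
\end{thm}
\begin{proof}
The root follows no one, so its state is constant. The other agents form the FLN network of the SAN described above, and the eigenvalues of $\bar L$ are those of $\bar L_B$ together with zero. Theorem~\ref{thm:reach} gives all claims except the last.

Once the error profile of this SAN is at most $\eps\one$, each $x_i(t)-x_r(0)$ lies between $\eps\min_j(x_j(0)-x_r(0))$ and $\eps\max_j(x_j(0)-x_r(0))$. Hence $\osc(x(t))\le\eps\osc(x(0))$, and Theorem~\ref{thm:main} applies.
\end{proof}

The rate therefore increases strictly on every connected graph with $\lambda_2(L)<1$. This includes long unweighted cycles and large square grids, which the rule of \cite{shao} leaves unchanged. Some restriction is unavoidable: on the unweighted complete graph, any deletion lowers the trace of the Laplacian and hence the rate.

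\subsection{Settling Time Enhancement}

\begin{thm}\label{thm:fan}
For every connected undirected FAN satisfying \eqref{eq:unit}, every root $r$, and every $\eps\in(0,1)$,
\[
(1-\eps)\,g^r_{\max}\le2\sqrt{T(\eps)\ln n}+\tfrac12\ln n .
\]
In particular, $\bar T(\eps)\le\big(2\sqrt{T(\eps)\ln n}+\frac12\ln n\big)/\big(\eps(1-\eps)\big)$.
\end{thm}
\begin{proof} See the Appendix. \end{proof}

The spectral decomposition of $L$ gives $\osc(e^{-Lt}f)\le\sqrt n\,e^{-\lambda_2(L)t}\osc(f)$, and so
\begin{equation}\label{eq:spectral}
T(\eps)\le\lambda_2(L)^{-1}\ln(\sqrt n/\eps).
\end{equation}
For fixed $\eps$, the FLN network thus settles in time $O((1+\lambda_2(L)^{-1/2})\ln n)$. We next compare it with arbitrary schedules, which need not have a root at all.

\begin{thm}\label{thm:fanopt}
(i) Every schedule on a FAN satisfies
\[
\min_{r\in\V}g^r_{\max}\le4e\,\tilde T(1/4)+4\ln(4n).
\]
Hence the FLN network with the best root has $\bar T(1/4)\le16e\,\tilde T(1/4)+16\ln(4n)$.

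(ii) There are a constant $c>0$ and arbitrarily large unweighted FANs of maximum degree three on which every schedule has $\tilde T(1/4)\ge c\big(\sqrt{T(1/4)\ln n}+\ln n\big)$.
\end{thm}
\begin{proof} See the Appendix. \end{proof}

\subsection{Neighbor Selection in FANs}

Let the root keep $z_r\equiv0$ and hold its state, while all other agents run Algorithm~\ref{alg}. Theorem~\ref{thm:online} applies to the associated SAN. The settling time bounds of Theorems~\ref{thm:fanreach} and \ref{thm:fan} therefore hold from the start of the algorithm. Only the root needs to know that it has been designated. No block decomposition is required, and $\lambda_2(L)$ need not be simple.

\section{Extension to Signed Networks}\label{sec:signed}

Consider the signed protocol $\dot x_i=-\sum_j|w_{ij}|(x_i-\operatorname{sgn}(w_{ij})x_j)$, where the weights $|w_{ij}|$ satisfy our assumptions. Suppose that the graph, including the input if there is one, is structurally balanced. This means that $\operatorname{sgn}(w_{ij})=\sigma_i\sigma_j$ on all edges, for some signs $\sigma_i$. Under the gauge transformation of \cite{altafini}, the variables $\sigma_ix_i$ obey \eqref{eq:protocol} with weights $|w_{ij}|$. This transformation commutes with deleting or attenuating links, so the guarantees above hold for these variables. The selection uses only $|w_{ij}|$, and the agents need not know the signs $\sigma_i$.

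\section{Concluding Remarks}\label{sec:end}

Under the normalization \eqref{eq:unit}, neighbor selection reduces the settling time of an undirected consensus network to its square root, up to logarithmic terms, and it cannot do better in the worst case. Symmetry is essential. An unweighted directed cycle with one leader has $h_{\max}=2n-1$, and no selection brings its largest lag below $n$.

For FANs, our rule needs a designated root and, like the rule of \cite{shao}, does not preserve the average. We have not addressed how to find the best root quickly, nor the effects of sampling, noise and delays.

\appendix

\section*{Proof of Lemma~\ref{lem:comp}}
Variation of constants gives
\[
y(t)=\Phi(t,0)y(0)+\int_0^t\Phi(t,s)\big(\dot y(s)+\tilde L_B(s)y(s)\big)\,ds .
\]
This proves (i), and the choice $y\equiv f$ proves (ii).

For a constant schedule, $\int_0^t\Phi(t,s)\one\,ds=\int_0^t\tilde q(s)\,ds$. Thus $\tilde L_Bf\ge\one$ gives $f\ge\int_0^t\tilde q$, while $\tilde L_Bf\le\one$ gives $f_i\le f_{\max}\tilde q_i(t)+\int_0^t\tilde q_i$. The derivative of $\tilde q$ is $-e^{-\tilde L_Bt}\tilde L_B\one\le0$, so $t\tilde q(t)\le\tilde h$. Letting $t\to\infty$ proves (iii), the case $\tilde h_i=\infty$ being trivial.

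If all lags are finite, then $\int_0^\infty e^{-\tilde L_Bt}dt$ converges and equals $\tilde L_B^{-1}$. The bounds \eqref{eq:lagtime} follow from (ii) with $f=\tilde h$, and from $\tilde q(t)\le\tilde h/t$. \qed

\section*{Proof of Proposition~\ref{prop:slow}}
Let $(f_1,f_2,f_3)=(11,10,8)$. Set $f_i=5$ at the leaders and $f_i=5+1/(N+1)$ at odd $i\ge5$. Then $[L_Bf]_i=1$ at every follower and $[L_Bf]_i\ge1$ at every leader. Lemma~\ref{lem:comp}(iii) gives $h_{\max}\le11$.

We claim that $v$ is strictly decreasing along the path. The Rayleigh quotient of the indicator of $\{1,2,3\}$ shows that $\lambda:=\lambda_1(L_B)\le1/3$. Put $J_j=w_{j,j+1}(v_j-v_{j+1})$ for $1\le j<2N$, and $J_0=J_{2N}=0$. The eigenvalue equation reads
\[
J_{j-1}=J_j+(w_{j0}-\lambda)v_j .
\]
For $1\le j\le3$, it gives $J_j=\lambda(v_1+\cdots+v_j)>0$. If $3\le k\le N$ and $J_{2k}\ge0$, then $J_{2k-1}\ge(1-\lambda)v_{2k}>0$. Since $v_{2k-1}=v_{2k}+J_{2k-1}$, we also have
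\[
J_{2k-2}=(1-\lambda)J_{2k-1}-\lambda v_{2k}\ge\big((1-\lambda)^2-\lambda\big)v_{2k}>0 .
\]
Backward induction from $k=N$ proves the claim.

In the FSN network, each agent $j<2N$ therefore follows $j+1$ and no other agent. Its lags satisfy $\tilde h_{2N-1}\ge1$ and $\tilde h_{2k-1}\ge1+\frac N{N+1}\tilde h_{2k+1}$ for $1\le k<N$. Using $(1+1/N)^N\ge2$, we get
\[
\tilde h_1\ge\sum_{k=0}^{N-1}\Big(\frac N{N+1}\Big)^k\ge\frac{N+1}2>\frac n4 .
\]

For the unweighted example, replace each agent by $N$ copies, with copies of leaders being leaders. Replace each unit edge by a perfect matching and each edge of weight $N$ by a complete bipartite graph. The new graph is connected and has $n=2N^2$ agents. On vectors that are constant on the copies of each agent, its matrix $L_B$ acts as that of the path. The lift of $v$ is thus a positive eigenvector, and hence the principal one. Both the original and the FSN lags lift in the same way, and $N/2=\sqrt{n/8}$. \qed

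\section*{Proof of Lemma~\ref{lem:tail}}
We use an exponential comparison function, as in a Chernoff bound. Let $\alpha\ge0$ and $\kappa=1-e^{-\alpha}$, so that $\alpha/(1+\alpha)\le\kappa\le\alpha$. If $i$ follows $j$, then $0<z_i-z_j\le1$, by \eqref{eq:unit} and $\A z\le\one$. Concavity gives $1-e^{-\alpha(z_i-z_j)}\ge\kappa(z_i-z_j)$. For $y_i=e^{\alpha z_i-\kappa t}$, we therefore have
\[
[\tilde L_By]_i\ge y_i\sum_{j=0}^n\tilde w_{ij}\big(1-e^{-\alpha(z_i-z_j)}\big)\ge\kappa y_i[\A z]_i=\kappa y_i(1-\dot z_i).
\]
Hence $\dot y_i+[\tilde L_By]_i\ge(\alpha-\kappa)y_i\dot z_i\ge0$. As $y(0)\ge\one$, Lemma~\ref{lem:comp}(i) yields
\[
\tilde q_i(t)\le y_i(t)\le\exp\Big(\alpha g_i-\frac{\alpha t}{1+\alpha}\Big).
\]
Choose $\alpha=\sqrt{t/g_i}-1$. \qed

\section*{Proof of Theorem~\ref{thm:sharp}}
Fix $\beta>1$ and integers $k,M\ge2$. For $s=1,\ldots,M$, stage $s$ consists of $n_s=\lceil\beta^s\rceil$ disjoint paths with $k$ agents each. Join the last agent of every path in stage $s<M$ to the first agent of every path in stage $s+1$. The last agents of stage $M$ are the leaders. With implied constants depending only on $\beta$,
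\[
\ln(en)=M\ln\beta+\ln k+O(1).
\]

The agents form $kM$ consecutive layers, and $h$ is constant on each layer by symmetry. Take a layer in stage $s$. At least $\beta^s$ edges join it to the next layer, or to the input if it is the last. The number of agents in this layer and all earlier ones is at most $k(\beta^{s+1}/(\beta-1)+s)$. Summing $L_Bh=\one$ over those agents shows that $h$ drops by at most $k(\beta/(\beta-1)+s\beta^{-s})$ across these edges. Adding the drops gives
\[
h_{\max}\le k^2\Big(\frac{M\beta}{\beta-1}+O(1)\Big).
\]

For the $j$th agent of a path in stage $s$, set $f=(M-s)(k-1)+k-j$. Each agent has at most one neighbor with smaller $f$, the difference is one, and $f=0$ at the leaders. So $\A f\le\one$, and \eqref{eq:sub} gives $g_{\max}\ge M(k-1)$. As $k,M\to\infty$ with $\ln k=o(M)$,
\[
\liminf\frac{g_{\max}^2}{h_{\max}\ln(en)}\ge\frac{\beta-1}{\beta\ln\beta}.
\]
The right side tends to one as $\beta\downarrow1$, which proves the first claim. The second follows from \eqref{eq:lower} and $h_{\max}\ge\eps T(\eps)$. \qed

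\section*{Proof of Theorem~\ref{thm:fan}}
We need two scalar inequalities. For $\alpha>0$, $\delta\in(0,1]$ and $s\in\mathbb R$,
\begin{align}
-(e^s-1)\delta&\le(e^s-1)s/\alpha+\alpha\delta/4,\label{eq:down}\\
(e^s-1)\delta&\le(e^s-1)s/\alpha+(e^\alpha-1)\delta/4 .\label{eq:up}
\end{align}
The first is immediate unless $-\alpha\delta<s<0$, and in that range $1-e^s\le|s|$. The second is immediate unless $0<s<\alpha\delta$, and in that range $e^s-1\le s(e^\alpha-1)/\alpha$. Both then follow from $|s|(\delta-|s|/\alpha)\le\alpha\delta^2/4\le\alpha\delta/4$.

Write $g=g^r$. Fix an agent $a$ and let $p(t)$ be the $a$th column of $e^{-Lt}$. This is a probability vector, positive for $t>0$. Put
\[
\mu(t)=g^\top p(t)=[e^{-Lt}g]_a,\qquad S(t)=-\sum_ip_i\ln p_i .
\]
The function $S$ is continuous, with $S(0)=0$ and $S\le\ln n$. Let $D$ be the set of ordered pairs $(i,j)$ with $w_{ij}>0$ and $\delta_{ij}:=g_i-g_j>0$. Set $s_{ij}=\ln(p_j/p_i)$. By symmetry of the weights,
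\[
\dot\mu=\sum_{D}w_{ij}p_i(e^{s_{ij}}-1)\delta_{ij},\qquad
\dot S=\sum_{i<j}w_{ij}(p_j-p_i)s_{ij}\ge\sum_Dw_{ij}p_i(e^{s_{ij}}-1)s_{ij}.
\]
By \eqref{eq:onesided}, $\delta_{ij}\le1$ and $\sum_Dw_{ij}p_i\delta_{ij}\le1$. Multiply \eqref{eq:down} and \eqref{eq:up} by $w_{ij}p_i$, sum over $D$, and integrate in time. This gives
\[
g_a-\mu(t)\le\frac{\ln n}\alpha+\frac{\alpha t}4,\qquad
\mu(t)-g_a\le\frac{\ln n}\alpha+\frac{(e^\alpha-1)t}4 .
\]
Let $\beta=2\sqrt{(\ln n)/t}$. Choose $\alpha=\beta$ in the first bound. Choose $\alpha=\ln(1+\beta)$ in the second, and use $1/\ln(1+\beta)\le1/\beta+1/2$. For every $a$, we obtain
\[
-\sqrt{t\ln n}\le[e^{-Lt}g]_a-g_a\le\sqrt{t\ln n}+\tfrac12\ln n .
\]
Hence $g_{\max}=\osc(g)\le\osc(e^{-Lt}g)+2\sqrt{t\ln n}+\frac12\ln n$. Taking $t=T(\eps)$ proves the first claim, and Theorem~\ref{thm:fanreach} gives the second. \qed

\section*{Proof of Theorem~\ref{thm:fanopt}}
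(i) Assume that $t=\tilde T(1/4)$ is finite, and put $\Phi=\Phi(t,0)$. Let $\pi$ be a probability vector with $\pi^\top\Phi=\pi^\top$. Since $\pi^\top f$ is an average of the entries of $\Phi f$,
\begin{equation}\label{eq:mix}
|[\Phi f]_i-\pi^\top f|\le\tfrac14\osc(f)\qquad\text{for all $i$ and $f$}.
\end{equation}

For a root $r$, let $y_i=e^{-g^r_i}$. By \eqref{eq:onesided} and the bound $e^\delta-1\le(e-1)\delta$ on $[0,1]$, we have $-\tilde L(s)y\le(e-1)y$. Lemma~\ref{lem:comp}(i), applied to $e^{(e-1)s}y$, gives
\[
\Phi_{ir}\le[\Phi y]_i\le e^{(e-1)t-g^r_i}.
\]
Set $K=(e-1)t+\ln(4n)$ and $R_i=\{r:g^r_i>K\}$. Then $\sum_{r\in R_i}\Phi_{ir}\le1/4$. Applying \eqref{eq:mix} to the indicator of $R_i$ gives $\pi(R_i)\le1/2$ for every $i$.

Average this inequality over $i$ with weights $\pi_i$, and exchange the two sums. It follows that some $r$ has $\pi(\{i:g^r_i>K\})\le1/2$, so that $\pi^\top g^r\le K+g^r_{\max}/2$. By \eqref{eq:onesided}, $\tilde L(s)g^r\le\one$. Lemma~\ref{lem:comp}(ii) and \eqref{eq:mix} now yield
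\[
g^r_{\max}\le t+\pi^\top g^r+\tfrac14g^r_{\max}\le t+K+\tfrac34g^r_{\max}.
\]
This proves the first inequality. The second follows from Theorem~\ref{thm:fanreach}.

(ii) There are $\gamma>0$ and cubic graphs with arbitrarily many nodes $N$ whose algebraic connectivity is at least $\gamma$ \cite{hoory}. Replace each edge by a path of $k$ edges, where $k\le N$ and $k\to\infty$. Then $\ln n=\Theta(\ln N)$.

For a vector $f$, put $Q=f^\top Lf$, and let $m$ be the mean of $f$ over the $N$ original nodes. The Cauchy--Schwarz inequality along each path gives $\sum_{a\text{ original}}(f_a-m)^2\le kQ/\gamma$. If $i$ lies on a path with endpoint $a$, and this path contributes $Q'$ to $Q$, then $(f_i-m)^2\le2(f_a-m)^2+2kQ'$. Each path has at most $2k$ nodes, and each original node lies on three paths. Hence
\[
\sum_i(f_i-m)^2\le(12/\gamma+4)k^2Q .
\]
Thus $\lambda_2(L)^{-1}=O(k^2)$, and \eqref{eq:spectral} gives $T(1/4)=O(k^2\ln N)$.

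The cubic graph has diameter at least $\log_2(N/3)$. In the subdivided graph, every root is therefore at distance at least $\frac k2\log_2(N/3)$ from some agent. Applying \eqref{eq:sub} to one third of the distance from $r$ gives $g^r_{\max}\ge\frac k6\log_2(N/3)$ for all $r$. By (i), every schedule has $\tilde T(1/4)=\Omega(k\ln N)$. Since $\sqrt{T(1/4)\ln n}+\ln n=O(k\ln N)$, the claim follows. \qed

\end{document}
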